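# Convex Envelopes, Hulls of Extreme Points, and Nearly Equal Fixed Charges

Claude

*Autonomous unpublished manuscript*

## 1. Preliminaries and Notation

This paper measures the limits of two reductions made by Hirsch and Hoffman [8]. The first concerns the fixed charge problem of minimizing

$$\psi(x)=\sum_{j=1}^n\bigl(\alpha_jx_j+\beta_j\delta(x_j)\bigr)\quad\text{on}\quad X=\Bigl\{x\ge0:\ \sum_{j=1}^n x_jp_j=q\Bigr\}.$$

Here $p_j,q\in\mathbb R^m$, $\beta_j\ge 0$, $\delta(0)=0$, and $\delta(u)=1$ for $u>0$. The problem is *non-degenerate* if $q$ is not in the span of fewer than $m$ of the $p_j$. If in addition the charges $\beta_j$ are equal, then $\psi$ agrees with one affine function at all vertices, and the problem is a linear program [8, Theorem 4.1].

We ask how much of this survives when the charges are nearly equal. For bounded $X$, the convex function that replaces $\psi$ without changing the optimal value for any $\alpha$ is its convex envelope. Each affine piece of the envelope costs one inequality in a linear program whose variables are $x$ and the total cost. Equal charges give one piece. Let $F(m,n)$ be the largest number of pieces over non-degenerate problems with $X$ non-empty and bounded, and put $d=n-m$. We prove that

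$$\Bigl(\frac{n}{120d}\Bigr)^{\lfloor d^2/4\rfloor}\le F(m,n)\le\Bigl(\frac{34n}{d}\Bigr)^{\lfloor d^2/4\rfloor}\qquad(d\ge2,\ n\ge10d),\tag{1}$$

and that, with absolute implied constants,

$$\log F(m,n)=\Theta\Bigl(d\log\binom nm\Bigr)\qquad(m\ge3,\ d\ge4).\tag{2}$$

The upper bounds hold for every concave function on $X$. The lower bounds hold with charges arbitrarily close to $1$. They concern descriptions without further auxiliary variables.

The second reduction is the decomposition $K=L+C_M+H_M$ of [8, Theorem 2.6]. It confines the minimization of a concave function that is bounded below to $H_M$, the convex hull of the extreme points of a line-free section $M$. Suppose $M$ is a polyhedron of dimension $d+1$ with at most $n$ facets, where $d\ge2$ and $n\ge10d$. We show that the largest possible number of facets of $H_M$ lies between $(n/60d)^{\lfloor d^2/4\rfloor}$ and $(51n/d)^{\lfloor d^2/4\rfloor}$.

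Section 2 constructs a family of polytopes. Section 3 counts pieces of envelopes and settles the question about $H_M$. Section 4 proves (1) and (2).

Throughout, $r=\lfloor d/2\rfloor$ and $s=\lceil d/2\rceil$, so that $rs=\lfloor d^2/4\rfloor$. The sum of the coordinates of a vector $z$ is $|z|$. The coordinates of $z\in\mathbb R^2$ are $z'$ and $z''$. The inner product is written $(c,z)$.

Let $f$ be a function on the vertices of a polytope $P$. Its *envelope* is the largest convex function on $P$ that is at most $f$ at the vertices. The *pieces* are the maximal full-dimensional polytopes on which the envelope is affine. The convex envelope of a concave function on $P$ is the envelope of its values at the vertices [7]. When the affine hull of $P$ is a hyperplane missing the origin, we put

$$D(f)=\{c:\ (c,v)\le f(v)\text{ for every vertex }v\text{ of }P\}.$$

The pieces correspond one-to-one to the vertices of $D(f)$. If $f$ is concave on $P$, each $c\in D(f)$ satisfies the same inequality at every point of $P$.

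## 2. Structure of a Family of Polytopes

A linear program with one parameter can have exponentially many breakpoints, as Murty [12] showed. Amenta and Ziegler [1] found the order $n^{\lfloor d/2\rfloor}$ for planar shadows of polytopes of fixed dimension $d$ with $n$ facets. It is also familiar that cutting each of $s$ disjoint edges of a simplex into $N$ segments divides the simplex into $N^s$ cells.

We combine these ideas by placing a parametric program along each of $s$ disjoint edges. The coordinates belonging to the other edges serve as its variables. Separate copies would receive only $n/s$ inequalities each, which would lose a factor $d$ in the base of (1). We therefore make the copies share inequalities.

Fix $d\ge2$ and $n\ge10d$. Divide the coordinates of $\lambda\in\mathbb R^{d+1}$ into blocks $\lambda_1,\dots,\lambda_{r+1}$. The first $s$ blocks are pairs. If $d$ is even, the remaining block $\lambda_{r+1}$ is a single coordinate.

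**2.1. LEMMA.** *For each $i\le s$ there is an ordering $\sigma_i(1),\dots,\sigma_i(r)$ of the other blocks, with the single block (if any) last, such that for $1\le j\le r$ the orderings have at most $4s/(r-j+1)$ distinct initial segments of length $j$.*

*Proof:* Split $\{1,\dots,s\}$ into two parts as equal as possible, and repeat on every part with more than one element. List the indices other than $i$ according to the round in which they are separated from $i$, breaking ties by index.

After $h$ rounds there are at most $2^h$ parts, each of size at most $\lceil s/2^h\rceil$. The lists of indices in one part agree in their first $s-\lceil s/2^h\rceil$ entries. For $j<s$, take the least $h$ with $s/2^h\le s-j$. Then the number of initial segments is at most

$$2^h<\frac{2s}{s-j}\le\frac{4s}{r-j+1}.$$

The only other case is $j=r=s$, where there are at most $s$ segments. ∎

Write $\lambda^{(i)}=(\lambda_{\sigma_i(1)},\dots,\lambda_{\sigma_i(r)})$. A *group of level $j$* is a maximal set of indices $i\le s$ with the same initial segment of length $j$. Groups of level $r$ have one element.

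Put $\rho=n/(10d)$ and $b_j=\lfloor\rho(r-j+1)/r\rfloor$. Let $\ell\le r$ be the last index with $b_\ell\ge1$, and put

$$N_j=b_{j+1}\cdots b_\ell,\qquad N=N_0,\qquad N_\ell=1.$$

A *chain* is a system of inequalities in variables $t_0,\dots,t_{\ell-1}$ and $\omega_1,\dots,\omega_\ell$, where $t_0$ ranges over an interval $[0,U]$. It has $\ell$ levels. Level $j$ consists of at most $b_j+1$ inequalities of the form $\omega_j\ge g(t_{j-1},t_j)$, with $g$ affine and with the convention $t_\ell=1$.

Given a chain, we change variables. Let $\theta\in\mathbb R^2$ satisfy $\theta\ge0$ and $|\theta|=1$, and let $z=(z_1,\dots,z_r)$ have the same block sizes as $\lambda^{(i)}$. Substitute

$$t_0=U\theta'',\qquad t_j=\eta(z_j'-z_j'')\quad(1\le j<\ell),\qquad \omega_j=\sum_{k=1}^j\frac{|z_k|-T}{\ell-k+1}.\tag{3}$$

Fix $\eta>0$ so small that each inequality of level $j$ becomes

$$Az+B\theta\ge0,\tag{4}$$

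where the row vector $A$ is positive on $z_1,\dots,z_j$ and zero on the other blocks. Constants are absorbed in $B$ by means of $|\theta|=1$.

For large $T$, any finitely many prescribed solutions of the chain arise from points with $z_1,\dots,z_\ell>0$, the later blocks being arbitrary. Fix such a $T$. Let $Z$ be the set of all $(\theta,z)$ with $z\ge0$ that satisfy the inequalities (4). Note that

$$\omega_1+\dots+\omega_\ell=|z_1|+\dots+|z_\ell|-\ell T.\tag{5}$$

For $\varepsilon>0$ we define a polytope $P_\varepsilon$ in the hyperplane $|\lambda|=1$. Every coordinate of $\lambda$ is required to be at least $\gamma$. For each inequality (4) of level $j$ and each group $G$ of level $j$, we also impose the *row*

$$A\lambda^{(i)}+\varepsilon B\lambda_G+\varepsilon(1-|\lambda_G|)\ge\gamma,\qquad\text{where } \lambda_G=\sum_{k\in G}\lambda_k.\tag{6}$$

Here $i\in G$, and its choice does not affect $A\lambda^{(i)}$. The letter $\gamma$ stands for an arbitrary number in $(0,\varepsilon^2)$, chosen separately for each inequality. This freedom will give non-degeneracy.

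**2.2. LEMMA.** *$P_\varepsilon$ is defined by at most $n-r-2$ inequalities, and $N\ge(n/60d)^r$.*

*Proof:* For $j\le\ell$ we have $b_j+1\le2\rho(r-j+1)/r$. By Lemma 2.1 there are at most $8s\rho$ rows, and

$$8s\rho+(d+1)+(r+2)\le14s\rho\le n.$$

Also $b_j\ge\rho(r-j+1)/(2r)$ for $j\le\ell$, and the right side is less than $1$ for $j>\ell$. Hence $N\ge(\rho/2)^r\,r!/r^r\ge(\rho/6)^r$. ∎

For $i\le s$, the map $\chi_i(\lambda)=(\lambda_i,\lambda^{(i)}/\varepsilon)$ magnifies a neighborhood of the $i$th edge.

**2.3. THEOREM.** *Let $\varepsilon\to0$, and let $\lambda$ depend on $\varepsilon$, with $|\lambda|=1$.*

*(a) Suppose $\chi_i(\lambda)\to(\theta,z)$. For each row whose group contains $i$, the slack divided by $\varepsilon$ tends to $Az+B\theta$. In particular, if $\lambda\in P_\varepsilon$, then $(\theta,z)\in Z$.*

*(b) Suppose $\lambda\ge0$ and $|\lambda_i|\to1$, where $i\le r+1$. Then every row whose group omits $i$ eventually holds strictly.*

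*(c) For each $i\le s$, every point of $Z$ is a limit of points $\chi_i(\lambda)$ with $\lambda$ satisfying all inequalities of $P_\varepsilon$ strictly.*

*Proof:* In (a) we have $\lambda_G\to\theta$ and $|\theta|=1$, so it suffices to divide (6) by $\varepsilon$. In (b) we have $\lambda_G\to0$ and $A\ge0$, so the slack divided by $\varepsilon$ is at least $1-o(1)$.

For (c), let $\mathbf 1$ denote a vector of ones, and take

$$\lambda^{(i)}=\varepsilon(z+\sqrt\varepsilon\,\mathbf 1),\qquad\lambda_i=(1-|\lambda^{(i)}|)\,\frac{\theta+\varepsilon\mathbf 1}{1+2\varepsilon}.$$

For small $\varepsilon$ all coordinates exceed $\varepsilon^2$. A row whose group contains $i$ has slack at least $\varepsilon^{3/2}A\mathbf 1-O(\varepsilon^2)>0$. The other rows are covered by (b). ∎

## 3. The Envelope of a Concave Function

It is known that $H_M$ can be more complicated than $M$. Listing its vertices is hard [10], and its extension complexity need not be polynomial in the size of $M$ (a projective form of [2, Proposition 10]).

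The examples closest to ours concern the deletion of one vertex from a polytope, which is projectively the case where $C_M$ is a ray. They are due to Avis, Bremner and Seidel [3] and to Bremner [5]; see also [2, Proposition 5]. They raise the number of facets to a power that is at most linear in the dimension. We show that the true exponent is quadratic and determine it exactly.

We use the following consequence of McMullen's upper bound theorem [11]. A $k$-polytope with at most $v$ vertices has at most $2\binom{v}{\lfloor k/2\rfloor}$ facets, and the same holds with vertices and facets interchanged.

**3.1. THEOREM.** *Let $n>d\ge2$. On a $d$-polytope with at most $n$ facets, every envelope has at most $(34n/d)^{rs}$ pieces. If $M$ is a line-free $(d+1)$-dimensional polyhedron with at most $n$ facets, then $H_M$ has at most $(51n/d)^{rs}$ facets.*

*Proof:* Put $V=2\binom nr$. Since $r\ge d/3$, we have $n\le V\le(17n/d)^r$. The $d$-polytope has at most $V$ vertices. Unless the envelope is affine, its pieces lift to facets of a $(d+1)$-polytope with at most $V$ vertices. So there are at most $2V^s$ pieces.

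For the second assertion we may assume that $M$ is unbounded. A suitable distant cross-section of $M$ is a $d$-polytope whose vertices correspond to the unbounded edges. Thus at most $V$ vertices of $M$ lie on unbounded edges. Let $H'$ be their convex hull.

Let $\Phi$ be a facet of $H_M$, and let $c$ be a linear function minimized over $H_M$ exactly on $\Phi$. Suppose $c$ is unbounded below on $M$. Then from each vertex of $\Phi$ there is an edge of $M$ along which $c$ decreases. This edge cannot end at another vertex, so it is unbounded. Hence $\Phi\subset H'$, and $\Phi$ is a facet of $H'$ or equals $H'$. This accounts for at most $2V^s$ facets.

If $\dim H_M\le d$, we can always choose $c$ unbounded below, by adding a large multiple of a linear function that is constant on $H_M$ and unbounded below on $M$. If $\dim H_M=d+1$ and $c$ is bounded below, then $\Phi$ spans the hyperplane of a facet of $M$. The total is therefore at most $n+2V^s\le3V^s$. ∎

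The lower bounds come from passing to a limit.

**3.2. LEMMA.** *Let $D_\varepsilon$ and $D_0$ be polyhedra in one space, and let $D_0$ have interior points. Suppose that, as $\varepsilon\to0$ along a sequence,*

*(i) each interior point of $D_0$ eventually lies in $D_\varepsilon$, and*

*(ii) each cluster point of points $c_\varepsilon\in D_\varepsilon$ lies in $D_0$.*

*Then $D_\varepsilon$ eventually has at least as many vertices as $D_0$.*

*Proof:* Let $I$ be a cube containing all vertices of $D_0$ in its interior. Given a vertex $c$, choose a linear function maximized over $D_0$ only at $c$. Let $c_\varepsilon$ be a vertex of $D_\varepsilon\cap I$ that maximizes it. By (i) and (ii), $c_\varepsilon\to c$. So $c_\varepsilon$ is eventually interior to $I$, and is then a vertex of $D_\varepsilon$. Distinct vertices $c$ eventually give distinct $c_\varepsilon$. ∎

*Remark.* Conditions (i) and (ii) hold if $D_\varepsilon$ is given by a fixed finite number of inequalities of the following two kinds. Those of the first kind converge to inequalities with non-zero normals that define $D_0$. Those of the second kind have bounded normals and right sides tending to $+\infty$.

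**3.3. LEMMA.**¹ *There is a chain with $U=N$ in which the minimum of $\omega_1+\dots+\omega_\ell$, for given $t_0\in[0,N]$, equals $\Gamma(t_0)$. Here $\Gamma$ is the piecewise linear interpolant of $t^2$ at the integers.*

*Proof:* For $0\le j<\ell$ put

$$S_j=\omega_{j+1}+\dots+\omega_\ell,\qquad Q_j(a)=S_j-2at_j+a^2.$$

Let $\phi_j(a)$ be the distance from $a$ to $2N_j\mathbb Z$. For $1\le j<\ell$, level $j$ is

$$Q_{j-1}(a)\ge Q_j(\phi_j(a)),\qquad a=0,N_j,2N_j,\dots,b_jN_j.\tag{7}$$

Level $\ell$ is $Q_{\ell-1}(a)\ge\frac14$ for $a=\frac12,\frac32,\dots,b_\ell-\frac12$. These inequalities have the form required of a chain.

Between consecutive multiples of $N_j$ the function $\phi_j$ has slope $\pm1$, so the difference of the two sides of (7) is affine in $a$ there. Hence (7) holds for all $a\in[0,N_{j-1}]$. Moreover, $\phi_j$ maps $\mathbb Z+\frac12$ into $(\mathbb Z+\frac12)\cap[0,N_j]$. It follows that $Q_0(k+\frac12)\ge\frac14$ for $k=0,\dots,N-1$. That is, $S_0\ge(2k+1)t_0-k(k+1)$ for these $k$, and so $S_0\ge\Gamma(t_0)$.

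Conversely, for an integer $t_0$ put $t_j=\phi_j(t_{j-1})$ and $S_j=t_j^2$. Then $Q_j(a)=(t_j-a)^2$. The inequalities (7) hold because $\phi_j$ does not increase distances. Level $\ell$ holds because $t_{\ell-1}$ is an integer. Convex combinations of these solutions give the other values of $t_0$. ∎

> ¹ This lemma is a convenient form of the known large shadows [1] and is not claimed as new. Folding by reflections is due to Ben-Tal and Nemirovski [4] and was developed by Kaibel and Pashkovich [9]. Yarotsky [13] used sawtooth maps to interpolate the parabola.

Form $P_\varepsilon$ from this chain, prescribing the $N+1$ solutions with integer $t_0$ just found. By (5),

$$\min\{|z|:(\theta,z)\in Z\}=\Gamma(N\theta'')+\ell T.\tag{8}$$

**3.4. THEOREM.** *Let $\psi_0(\lambda)=\min_{i\le r+1}(1-|\lambda_i|+\gamma_i)$, where $0<\gamma_i<\varepsilon^2$. For small $\varepsilon$, the envelope of the concave function $\psi_0$ on $P_\varepsilon$ has at least $N^s$ pieces.*

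*Proof:* Let $D_\varepsilon=D(\psi_0/\varepsilon)$. Define $D_0$ by

$$(c_i,\theta)\le\Gamma(N\theta'')+\ell T\qquad(i\le s,\ \theta\ge0,\ |\theta|=1),$$

together with $c_{r+1}\le0$ if $d$ is even. Then $D_0$ is the product of $s$ unbounded polygons with $N$ vertices each, and possibly a half-line. It has $N^s$ vertices. We verify the hypotheses of Lemma 3.2.

For (i), let $c$ be interior to $D_0$. Suppose that $(c,\lambda)>\psi_0(\lambda)/\varepsilon$ with $\lambda\in P_\varepsilon$ along a sequence $\varepsilon\to0$. We may assume that the minimum in $\psi_0$ is always attained at the same $i$. Then $(1-|\lambda_i|)/\varepsilon$ is bounded. If $i\le s$, a subsequence of $\chi_i(\lambda)$ tends to some $(\theta,z)\in Z$ with $(c_i,\theta)\ge|z|$. By (8) this contradicts the choice of $c$. If $i$ is the single block, we obtain $c_{r+1}\ge0$, again a contradiction.

For (ii), let $c$ be a cluster point. Evaluating at the points of Theorem 2.3(c) gives $(c_i,\theta)\le|z|$ for all $(\theta,z)\in Z$. If $d$ is even, take also the point whose coordinates outside the single block equal $\varepsilon^{3/2}$. It lies in $P_\varepsilon$ by Theorem 2.3(b), and it gives $c_{r+1}\le0$. Hence $c\in D_0$. ∎

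**3.5. COROLLARY.** *For $d\ge2$ and $n\ge10d$ there is a $(d+1)$-dimensional polyhedron $M$ with at most $n$ facets such that $C_M$ is a ray and $H_M$ has at least $(n/60d)^{\lfloor d^2/4\rfloor}$ facets.*

*Proof:* Take

$$M=\{(\lambda,y):\ \lambda\in P_\varepsilon,\ y\le\psi_0(\lambda)\}.$$

By Lemma 2.2 it is defined by at most $n-1$ inequalities. Its vertices lie on the graph of $\psi_0$, and they include the points of that graph above the vertices of $P_\varepsilon$. Therefore the lower boundary of $H_M$ is the graph of the envelope. If $N\ge2$, then $H_M$ has dimension $d+1$ and at least $N^s\ge(n/60d)^{rs}$ lower facets. If $N=1$ the bound is trivial. ∎

## 4. The Fixed Charge Problem

We now return to the reduction for equal charges.² Say that a number of pieces is obtained *with nearly equal charges* if there are a non-degenerate system, with $X$ non-empty and bounded, and real weights $w_j$ such that the charges $\beta_j=1+\tau w_j$ give at least that many pieces for every $\alpha$ and every sufficiently small $\tau>0$.

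> ² Hirsch and Hoffman credit G. B. Dantzig with a share in this part of [8].

**4.1. LEMMA.** *Let a non-empty polytope $P$ in a $d$-dimensional affine space be defined by $n$ affine inequalities $g_j\ge0$, no $d+1$ of the $g_j$ having a common zero. Give them weights $w_j$, and let $W(v)$ be the total weight of those tight at the vertex $v$. Then the number of pieces of the envelope of $-W$ is obtained with nearly equal charges in a problem with $n$ variables and $m=n-d$ equations.*

*Proof:* The map $x=(g_1,\dots,g_n)$ identifies the affine space with the solution set of $m$ independent equations, and $P$ with $X$. Every solution has at least $m$ non-zero coordinates, which is non-degeneracy. A vertex has exactly $m$, so its total fixed charge is $m+\tau\sum_jw_j-\tau W(v)$. Adding an affine function or multiplying by $\tau>0$ does not change the pieces. ∎

The hypothesis on common zeros holds when the constant terms of the $g_j$ are generic, and we choose the numbers $\gamma$ accordingly. We may also add generic redundant inequalities of weight zero. This increases $m$ and $n$ while leaving $d$ and the pieces unchanged.

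We first show that lowering a single charge already produces many pieces.

**4.2. THEOREM.** *Let $d\ge2$ and $n\ge10d$. There is a non-degenerate system with $n$ variables and $n-d-1$ equations, with $X$ non-empty and bounded, for which the charges $1-\tau,1,\dots,1$ give at least $(n/60d)^{\lfloor d^2/4\rfloor}$ pieces whenever $0<\tau\le1$.*

*Proof:* Let $P$ be the polyhedron $M$ of Corollary 3.5 cut off by $y\ge-1+\gamma$. Give this inequality weight $-1$ and all others weight $0$. We may assume $N\ge2$. The function $-W$ is $0$ at the vertices of $M$ and $1$ at the other vertices of $P$. Hence $H_M$ is a piece of its envelope.

No lower facet of $H_M$ lies in the boundary of $P$. Otherwise $\psi_0$ and its envelope would agree with an affine function $a$ on an open set. Concavity would then give $\psi_0\le a$ everywhere, and convexity would put the envelope above $a$. Both would equal $a$, contrary to Theorem 3.4.

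Thus each of the at least $N^s$ lower facets separates $H_M$ from another piece. These pieces are distinct, since two pieces share at most one facet. Now apply the construction of Lemma 4.1. ∎

Here $X$ has dimension $d+1$. By varying more of the charges we obtain the same exponent in dimension $d$, where it is best possible.

**4.3. THEOREM.** *The bounds (1) hold for $d\ge2$ and $n\ge10d$. The lower bound is obtained with nearly equal charges.*

*Proof:* The upper bound is in Theorem 3.1.

Suppose first that $n/d<20r$. For $d=2$ the lower bound is less than $1$. For $d\ge3$, Theorem 4.2 with $d-1$ in place of $d$ gives at least $(n/60d)^{r(s-1)}$ pieces. This is at least $(n/120d)^{rs}$, because $n/120d\le2^{s-1}$.

Now let $n/d\ge20r$, so that $\ell=r$ and every $b_j\ge2$. We build a chain in which the position of a vertex is a product, while its charge is the corresponding sum of logarithms.

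Put $U=2^N$ and $a_{jk}=2^{(k-1)N_j}$. Let level $j$ be

$$\omega_j\ge k\,t_{j-1}-(a_{j1}+\dots+a_{jk})\,t_j,\qquad k=0,\dots,b_j.\tag{9}$$

Consecutive right sides differ by $t_{j-1}-a_{jk}t_j$. If $t_j>0$, these differences strictly decrease with $k$. So every solution of the chain has the following property.

> $(*)$ If $t_j>0$, at most two inequalities of level $j$ are tight. If two are tight, their indices are $k-1$ and $k$ for some $k$, and $t_{j-1}=a_{jk}t_j>0$.

Choose digits $k_j\in\{1,\dots,b_j\}$, and make the inequalities $k_j-1$ and $k_j$ tight at each level. These $2r$ equations have a unique solution. It satisfies the other inequalities strictly, and

$$t_0=2^u,\qquad u=\sum_{j=1}^r(k_j-1)N_j.$$

Each $u\in\{0,\dots,N-1\}$ occurs once. Prescribe these $N$ solutions in forming $P_\varepsilon$, and let $\theta_u=(1-2^{u-N},2^{u-N})$.

If $d$ is odd, let $P=P_\varepsilon$. If $d$ is even, obtain $P$ by adding the *extra inequality* $1-\lambda_{r+1}\ge\varepsilon+\gamma$.

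Give each row arising from inequality $k$ of level $j$ the weight $\varepsilon^{-j}+kN_j/2$. Give the coordinate inequalities weight $0$, and the extra inequality weight

$$W_0=\sum_{j=1}^r\bigl(2\varepsilon^{-j}+N_j/2\bigr).$$

Put $f=W_0-W$. Let $\varepsilon\to0$ along a sequence on which the sets of inequalities tight at the vertices do not change and every vertex converges. Fix a vertex $v$, and let $\kappa_j$ be the number of rows of level $j$ tight at $v$. If the extra inequality is absent or slack, then

$$f(v)=\sum_{j=1}^r(2-\kappa_j)\varepsilon^{-j}+O(1).\tag{10}$$

*Case 1: the extra inequality is tight.* Then $v$ tends to the unit vector of the single block. By Theorem 2.3(b) no row is tight, so $f(v)=0$.

*Case 2: Case 1 fails and $\kappa_r=0$.* Then $f(v)\to+\infty$ by (10).

*Case 3: $\kappa_r>0$.* Some row of level $r$, with group $\{i\}$, is tight. All entries of its vector $A$ are positive, so $v^{(i)}=O(\varepsilon)$. Along a subsequence, $\chi_i(v)$ tends to a point of $Z$.

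By Theorem 2.3(b), every tight row has a group containing $i$. There is one such group at each level. So by Theorem 2.3(a) the tight rows give distinct inequalities (9) that are tight at the limit.

Apply $(*)$ for $j=r,r-1,\dots$, starting from $t_r=1$. If some $\kappa_j\ne2$, the largest such $j$ has $\kappa_j<2$, and $f(v)\to+\infty$ by (10). Otherwise the tight rows are those of a choice of digits. In that event $f(v)=-u$, and $v$ tends to the point with $\theta_u$ in block $i$ and zeros elsewhere.

We next check that this last alternative occurs for every $i\le s$ and every $u$. Use $\lambda_i''$ and $z=\lambda^{(i)}/\varepsilon$ as coordinates on the hyperplane $|\lambda|=1$. The slacks of the $2r$ chosen rows, divided by $\varepsilon$, are affine functions converging coefficientwise to the corresponding functions in (4). The limits have independent linear parts, because the affine map (3) is onto and the $2r$ equations have a unique solution in the chain variables.

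The chosen rows are therefore all tight at some point whose coordinates tend to the prescribed solution. Since that solution has $\theta_u>0$ and $z>0$, Theorem 2.3(a) and (b) show that the point eventually lies in $P$. So these rows define a non-empty face, and any vertex of that face is of the required kind.

Case 1 also occurs when $d$ is even. Indeed, the point that makes the extra inequality tight and has all other coordinates equal lies in $P$ by Theorem 2.3(b).

The remark after Lemma 3.2 now applies to $D(f)$, with $D_0$ defined by

$$(c_i,\theta_u)\le-u\qquad(i\le s,\ 0\le u<N),$$

together with $c_{r+1}\le0$ if $d$ is even. The points $(2^{u-N},-u)$ lie on the graph of a strictly convex function. Each of the $s$ planar factors of $D_0$ therefore has $N-1$ vertices. For small $\varepsilon$ in our sequence the number of pieces is at least

$$(N-1)^s\ge(N/2)^s\ge(n/120d)^{rs}.$$

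Lemma 4.1 completes the proof. ∎

Theorem 4.3 requires many equations. When there are few, we form the product by passing a flow through successive gains. In the next theorem $\ell$ and the $b_j$ are free parameters, and again $N_j=b_{j+1}\cdots b_\ell$ and $N=N_0$.

**4.4. THEOREM.** *Let $\ell,\nu\ge1$ and $b_1,\dots,b_\ell\ge2$ be integers. With $m=\ell+2$ equations and $n=b_1+\dots+b_\ell+2\nu+2$ variables, $(N-1)^\nu$ pieces are obtained with nearly equal charges.*

*Proof:* The variables form $m$ classes. One class consists of $y_1',\dots,y_{\nu+1}'$ and another of $y_1'',\dots,y_{\nu+1}''$. For each $j\le\ell$ there is a class $x_{jk}$, $0\le k<b_j$.

Put $a=2^{1/N}$, $\mu_i=4^{-i}$ for $i\le\nu$, and $\mu_{\nu+1}=\varepsilon\le4^{-\nu-1}$. The equations are

$$\sum_kx_{1k}=\sum_iy_i',\qquad\sum_kx_{j+1,k}=\sum_ka^{kN_j}x_{jk}\quad(j<\ell),\qquad\sum_iy_i''=\sum_ka^{k}x_{\ell k},\tag{11}$$

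together with $\sum_i\mu_i(y_i'+y_i'')=1$.

The set $X$ is bounded, and each of its points has a positive variable in every class. Its vertices are therefore the points with exactly one positive variable in each class.

Choose $y_i'$, $y_h''$ and $x_{jk_j}$ for $j\le\ell$, and put $u=\sum_jk_jN_j$. Let $v(i,h,u)$ be the solution of (11) with this support and with $y_i'=1$. It has $y_h''=a^u\in[1,2)$, and the corresponding vertex is $v(i,h,u)/(\mu_i+\mu_ha^u)$.

Give $y_i'$ and $y_i''$ weight $i/\varepsilon$, and give $x_{jk}$ weight $kN_j$. Up to an additive constant, $-W$ equals $f=(i+h)/\varepsilon+u$.

We regard $D(f)$ as a set of linear functions on the solution space $E$ of (11). Translate it by subtracting the function $(2/\varepsilon)\sum_ii\mu_i(y_i'+y_i'')$. The translate $D$ is given by

$$c\bigl(v(i,h,u)\bigr)\le\varepsilon^{-1}(h-i)(\mu_i-\mu_ha^u)+u(\mu_i+\mu_ha^u).\tag{12}$$

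For $i\ne h$ we have $(h-i)(\mu_i-\mu_ha^u)\ge4^{-\nu}/2$. So these right sides tend to $+\infty$ as $\varepsilon\to0$.

The vectors $v_u=v(\nu+1,\nu+1,u)$ span the subspace $E_0\subset E$ on which $y_i'=y_i''=0$ for all $i\le\nu$. A linear function on $E$ is specified by its restriction $c_0$ to $E_0$ and by $2\nu$ numbers $c_i',c_i''$, through

$$c\bigl(v(i,h,u)\bigr)=c_0(v_u)+c_i'+a^uc_h'',\qquad c_{\nu+1}'=c_{\nu+1}''=0.$$

The inequalities (12) with $i=h=\nu+1$ read $c_0(v_u)\le\varepsilon u(1+a^u)$. They define $\varepsilon$ times a fixed non-empty line-free polyhedron. Let $c^*$ be a vertex of that fixed polyhedron. The condition $c_0=\varepsilon c^*$ then defines a face of $D$.

In the coordinates $c_i',c_i''$, the remark after Lemma 3.2 applies to this face. The limit is

$$c_i'+a^uc_i''\le\mu_iu(1+a^u)\qquad(i\le\nu,\ 0\le u<N).$$

Since $(1+t)\log t$ is strictly convex on $[1,2]$, the limit has $(N-1)^\nu$ vertices. For small $\varepsilon$ the face, and hence $D$, has at least that many.

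Finally, fix such an $\varepsilon$ and perturb the constant terms of the $n$ sign constraints generically. Exactly $n-m$ constraints are tight at each vertex, so a small perturbation moves the vertices continuously and preserves $W$. By Lemma 3.2 the number of pieces does not fall. Lemma 4.1 now applies. ∎

**4.5. COROLLARY.** *The estimate (2) holds for all $m\ge3$ and $d\ge4$. For fixed $m\ge3$ and $n\to\infty$,*

$$(n!)^{(m-2)/2-o(1)}\le F(m,n)\le(n!)^{(m-1)/2+o(1)}.\tag{13}$$

*Both lower bounds are obtained with nearly equal charges.*

*Proof:* The polytope $X$ has at most $V=\binom nm$ vertices. As in Theorem 3.1, $F(m,n)\le2\binom Vs$, which gives both upper bounds.

For the lower bound in (13), apply Theorem 4.4 with $b_j=\lfloor n/\log n\rfloor$, increasing $b_1$ by one if parity requires it. Then $\nu=(\frac12-o(1))n$ and $\log(N-1)=(m-2-o(1))\log n$.

For (2), put $k=\min(m,d)$, so that $\log\binom nm=\Theta(k\log(n/k))$. If $n\ge240d$, the lower bound follows from (1).

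Otherwise take $\nu=\lfloor d/4\rfloor$ and $\ell=\min(m-2,\nu)$. Choose the $b_j$ as equal as possible with $\sum_j(b_j-1)=d-2\nu$. Then $b_j>d/(2\ell)\ge2$, and Theorem 4.4 gives a polytope of dimension $d$ with at most $m$ equations. After adding redundant inequalities we obtain

$$\log F(m,n)\ge\nu\log(N-1)\ge\tfrac14\,\nu\ell\log(d/\ell).$$

This proves the claim, since $\nu\ge d/8$, $k/8\le\ell\le k$, $d/\ell\ge4$, and $n/k\le240d/\ell$. ∎

Three equations are necessary for factorial growth. For $m=1$ the polytope $X$ is a simplex. For $m=2$ it is a projective image of a product of two simplices, of dimensions $k$ and $d-k$, say. Every triangulation of such a product without new vertices has $\binom dk$ maximal simplices [6, Section 6.2], so $F(2,n)\le2^{n-2}$. The exact exponent in (13) is left open.
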